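# Separating Two-Parameter Flows from Optimal Transport: Minimal-Energy Population Dynamics Are PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Many velocity fields generate the same evolving density. Optimal transport selects the one of minimal kinetic energy, whereas a two-parameter flow selects the one induced by conditional flow matching. We prove that the first choice can be intractable when the second is easy. We construct smooth positive marginals on $\mathbb R^d$, each a mixture of $O(d^2)$ product densities, whose two-parameter velocity has a polynomial Lipschitz constant and can be evaluated in polynomial time. Unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, their minimal-energy velocity is nearly orthogonal to all polynomial-size networks in infinitely many dimensions. Every exact solution of the continuity equation that such a network approximates then exceeds the minimal energy by a prescribed polynomial factor. The complexity assumption is necessary. Unconditionally, on marginals of the same kind, approximating the minimal-energy velocity requires exponentially large potentials and exponentially many samples.

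## 1. Introduction

### 1.1 Selecting Population Dynamics

**Motivation: The cost of a selection principle.** A surrogate for a stochastic or chaotic system often needs to reproduce only the time marginals $\rho(t)$, $t\in[0,1]$. A field $w$ is *admissible* if it is a distributional solution of
$$\partial_t\rho+\nabla\cdot(\rho w)=0 .$$
There are many admissible fields, so every method has to select one. We ask whether the selection can decide between a tractable and an intractable problem.

**Minimal kinetic energy.** Write $\langle w,w'\rangle_t=\int w\cdot w'\rho(x,t)\,dx$, with norm $\|\cdot\|_t$. Dropping the subscript means that we also integrate over $t$. The kinetic energy is $\mathcal E(w)=\frac12\|w\|^2$. At each time, its admissible minimizer $u_{\min}$ is the orthogonal projection of any square-integrable admissible field onto the closure of $\{\nabla\psi:\psi\in C_c^\infty\}$ (Ambrosio et al., 2005, Section 8.4). In particular,
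$$\langle w,u_{\min}\rangle=\|u_{\min}\|^2\quad\text{for admissible }w\text{ of finite energy}.\tag{1}$$

**Two-parameter flows.** Schwerdtner, Blickhan and Peherstorfer (2026) proposed a different selection. They map one noise sample to every marginal by flow matching and differentiate the result in $t$. They report that this scales better than methods that target $u_{\min}$. They also ask which base-to-marginal transports would give low kinetic energy. We give a worst-case proof of the scaling advantage. We also show that, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, no choice of transport can always give a velocity that is both efficient and of low energy.

**Example: A wave on a ring.** On a circle, take the density $P=1+a\cos\kappa(x-t)$. The mean of $1/P$ is $\Gamma=(1-a^2)^{-1/2}$. The admissible velocities are $1+(c-1)/P$, where $c$ is the mean current, and their squared norm is
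$$c^2+(\Gamma-1)(c-1)^2 .$$
For $c=0$ the particles oscillate in place, and the cost is $\Gamma-1$. The minimizer $c=1-1/\Gamma$ costs less than one and carries the particles along with the wave. Under the minimal-energy principle, a wave with deep troughs therefore acts as a pump.

### 1.2 Our Approach: Pumps and Pipes

In high dimension, a short formula can describe a density that is concentrated along exponentially long loops. We place pumps on a small part of each loop and leave the rest, the *pipe*, static. The pipe is joined to the pumps through the configuration graph of a space-bounded machine, whose output decides the direction of the current. Knowing $u_{\min}$ at a typical sample then means knowing this output.

Flow matching does not need to trace the loop. The wave has a high frequency, so a small amount of noise erases it. The physics-time velocity is therefore determined, up to a small error, on a short final interval of sampling time.

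### 1.3 Related Work and Optimal Transport

**Methods that target minimal energy.** Action matching and its extensions fit a potential whose gradient should be $u_{\min}$ (Neklyudov et al., 2023; Berman et al., 2024). Berman et al. (2026) use general fields and include kinetic energy among their regularizers. Gigli (2012) showed that $u_{\min}$ can be less regular than other admissible fields. Our main obstruction concerns computation and applies to every parametrization.

**Valid versus optimal transport.** The closest work is Balakrishnan (2026). It separates the statistical difficulty of estimating a valid transport map from that of estimating the optimal one, and asks for a computational separation. We answer the analogous question for velocity fields. Known hardness results for optimal transport concern, for example, high-precision transport costs (Taşkesen et al., 2023) or barycenters of many measures (Altschuler and Boix-Adserà, 2022). Here even a weak average correlation with the optimal field is hard to obtain.

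**Ingredients from other areas.** Reachability in succinctly described graphs is a classical source of $\mathsf{PSPACE}$-hardness. See Gopalan et al. (2009) for subgraphs of the hypercube and Bhatnagar et al. (2011) for Markov chains. Our pump is a form of peristalsis (Shapiro et al., 1969), and we analyze it by the duality of currents and voltages (Doyle and Snell, 1984). The flow estimates follow the method of Kim and Milman (2012) and Mikulincer and Shenfeld (2023). The new step is a construction in which the graph controls $u_{\min}$ while the exact flow-matching dynamics stay tractable.

**Langevin representations.** Our converse uses the classical semigroup formula for the Poisson equation, which Albergo and Kanwar (2026) use to estimate flow fields. Guo et al. (2025) obtain related sampling bounds that depend on kinetic energy and need no spectral gap.

### 1.4 Summary of Contributions

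(a) We construct marginals with a polynomial-time two-parameter velocity. Unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, polynomial-size networks can represent neither $u_{\min}$ nor any exactly admissible field of comparable energy. Approximating the minimal energy itself within any fixed polynomial factor is $\mathsf{PSPACE}$-hard.

(b) For the same construction, we prove unconditional exponential lower bounds on the magnitude of potentials and on the number of samples.

(c) For marginals with regular, efficiently computable log-densities, we prove that polynomial space suffices to approximate $u_{\min}$. The assumption in (a) is therefore necessary.

## 2. Two-Parameter Flows versus Minimal Energy

### 2.1 Sampling-Time and Physics-Time Velocities

Let $\gamma$ denote the standard normal density in any dimension. For independent $\xi\sim\gamma$ and $X\sim\rho(t)$, set
$$I_s=\cos(\pi s/2)\,\xi+\sin(\pi s/2)\,X,\qquad v(x,t,s)=\mathbb E[\partial_sI_s\mid I_s=x]$$
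(Albergo and Vanden-Eijnden, 2023; Lipman et al., 2023). Let $\Phi(\cdot,t,s)$ be the flow of $v$ in $s\in[0,1]$. The *two-parameter velocity* $u$ is the admissible field defined by
$$u(\Phi(\xi,t,1),t)=\partial_t\Phi(\xi,t,1).$$
The linear interpolant differs from $I_s$ by a scalar factor and a time change, so it gives the same $u$.

### 2.2 Tame Marginals and Efficient Fields

We consider families of marginals indexed by a size parameter $n$, in dimension $d\le\operatorname{poly}(n)$. A family is *tame* if $F=\log(\rho/\gamma)$ is smooth and has two properties.

- All first and second derivatives of $F$ in $(x,t)$ are bounded by $\operatorname{poly}(n)$.
- One algorithm evaluates $\nabla F$ and $\partial_tF$ to accuracy $\delta$ in time $\operatorname{poly}(n,|x|,\log(1/\delta))$.

A *field of size $S$* first quantizes each coordinate of $(x,t)$ separately. It then applies a Boolean circuit with at most $S$ gates, counting inputs and outputs, and returns $d$ fixed-point numbers. Up to polynomial overhead, this covers neural networks of any architecture evaluated with polynomially many digits, as well as their gradients.

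The statement $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ says that every polynomial-space decision problem has polynomial-size circuits. It is widely believed to be false.

### 2.3 The Separation

Constants and polynomials may depend on $f$ and $A$ below. All proofs are in the appendix.

**Theorem 2.1.** *Let $f:\{0,1\}^*\to\{\pm1\}$ be computable in linear space. Let $A\ge1$ be an integer and put $\varepsilon=n^{-A}$. There is a tame family with $n\le d\le Cn$, in which each $\rho(t)$ is a mixture of $O(n^2)$ product densities, such that the following hold for all large $n$.*

*(a) The velocities $v$ and $u$ are bounded by $\operatorname{poly}(n)$ and are $\operatorname{poly}(n)$-Lipschitz in $x$. They can be evaluated to accuracy $\delta$ in time $\operatorname{poly}(n,|x|,1/\delta)$.*

*(b) We have $\big|\|u_{\min}\|_t-1\big|\le2\varepsilon$ for all $t$. If a nonzero field $w$ of size $S$ satisfies*
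$$|\langle w,u_{\min}\rangle|\ge3\varepsilon\|w\|,$$
*then a circuit with $O(S)$ gates agrees with $f$ on at least a fraction $(1+\varepsilon^2)/2$ of $\{0,1\}^n$.*

*(c) For every $t$ and every $\phi\in C^1$ with $\|\phi\|_t+\|\nabla\phi\|_t<\infty$,*
$$|\langle\nabla\phi,u_{\min}\rangle_t|\le\varepsilon\|\nabla\phi\|_t+2^{-n/2}\|\phi\|_t .$$

*(d) There is a second such family $\tilde\rho$ whose two-parameter velocity satisfies $\|u-\tilde u\|\le\operatorname{poly}(n)2^{-n/2}$. Consider any estimator of the minimal-energy velocity that uses at most $2^{n-1}$ independent samples of the marginals. Under at least one of $\rho$ and $\tilde\rho$, its $L^2$ error is at least $1-2\varepsilon$ with probability at least $1/4$.*

By (c), a potential whose gradient is within distance $1/2$ of $u_{\min}$ must have magnitude $2^{\Omega(d)}$. In (d), the estimator may know both candidates. It still does essentially no better than the zero field, although a single field approximates both two-parameter velocities.

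### 2.4 Consequences for Kinetic Energy

**Corollary 2.2.** *Suppose $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$. For every $A$ there is a family as in Theorem 2.1 such that, for every polynomial $S$, both of the following hold for infinitely many $n$.*

*(a) Every field $w$ of size $S(n)$ satisfies $|\langle w,u_{\min}\rangle|\le3\varepsilon\|w\|$, and hence $\|w-u_{\min}\|^2\ge\|u_{\min}\|^2-9\varepsilon^2$.*

*(b) Every admissible field $w$ within distance $1/4$ of a field of size $S(n)$ satisfies*
$$\mathcal E(w)\ge\tfrac1{50}\,n^{2A}\,\mathcal E(u_{\min}).$$

These are statements about representation, so they hold even with unlimited data and training time. Part (b) covers the physics-time velocity of every base distribution and every base-to-marginal transport. The value of the minimal energy is hard to compute as well.

**Theorem 2.3.** *For every fixed $A$, approximating $\mathcal E(u_{\min})$ within a factor $d^A$ is $\mathsf{PSPACE}$-hard. This holds for explicitly given mixtures of $O(d^2)$ product densities whose velocities $v$ and $u$ satisfy Theorem 2.1(a).*

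### 2.5 What Remains Tractable

Fix $t$, and define
$$h=\partial_t\log\rho,\qquad L=\Delta+\nabla\log\rho\cdot\nabla,\qquad\varphi_\tau=\int_0^\tau e^{\sigma L}h\,d\sigma .$$

**Proposition 2.4.** *Let the family be tame and let $\tau\ge1$ be an integer.*

*(a) We have $\|\nabla\varphi_\tau\|_t\le\|u_{\min}\|_t$ and $\int|\partial_t\rho+\nabla\cdot(\rho\nabla\varphi_\tau)|\,dx\le\tau^{-1/2}\|u_{\min}\|_t$.*

*(b) For every $\phi\in H^1(\rho(t))$,*
$$\|\nabla\varphi_\tau-u_{\min}\|_t\le\|\nabla\phi-u_{\min}\|_t+\tau^{-1/2}\|\phi\|_t .$$

*(c) A randomized algorithm evaluates $\nabla\varphi_\tau$ at $x\sim\rho(t)$, with root-mean-square error $\delta$, in time $\operatorname{poly}(n,\tau,1/\delta)$. A deterministic polynomial-space algorithm evaluates a field within distance $2^{-n}$ of $u_{\min}$.*

Thus large potentials, as in Theorem 2.1(c), are the only source of hardness for tame marginals. Together with Corollary 2.2, part (c) gives an equivalence.

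**Corollary 2.5.** *The minimal-energy velocity of every tame family is within distance $1/2$ of a field of polynomial size if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.*

## 3. Constructing the Marginals

**Step 1: From networks to densities.** An edge $e$ of the hypercube $\{0,1\}^d$ in direction $i$ joins a vertex $e^-$, whose $i$-th bit is zero, to $e^+=e^-+\mathbf n_e$. Here $\mathbf n_e$ is the $i$-th unit vector. A *bundle* consists of all edges in one direction whose other bits agree with a given partial assignment. A *network* $G$ is a disjoint union of bundles.

Edges in direction $1$ are *pumps*. They carry a sign $\omega_e=\pm1$ that is constant on each bundle. All other edges are *plain* and have $\omega_e=0$.

Choose integers $\Gamma,R\ge2$ and a frequency $\kappa\in2\pi\mathbb N$. Put
$$a=\sqrt{1-\Gamma^{-2}},\qquad\eta=1-a\ge\tfrac1{2\Gamma^2},\qquad q=\tfrac1R\mathbf 1_{[0,R]}*\gamma .$$
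For an edge $e$ in direction $i$, let
$$g_e(x)=q(x_i)\prod_{j\ne i}\gamma(x_j-Re^-_j),\qquad P_e(x_1,t)=1+a|\omega_e|\cos\kappa(x_1-\omega_et).$$
The marginals are
$$\rho(x,t)=\frac1{|G|}\sum_{e\in G}g_e(x)P_e(x_1,t).\tag{2}$$

The density $q$ is a mixture of uniform laws on intervals that contain a whole number of periods. Hence $\int qP_e=1$, and $\int q/P_e=\Gamma$ for pumps. Each bundle contributes a single product density to (2).

From now on, $(e,X)$ denotes a uniformly random edge together with a sample $X\sim g_eP_e$.

**Proposition 3.1.** *Suppose the list of bundles and the parameters are generated in time $\operatorname{poly}(n)$, with $d,\Gamma,R,\kappa\le\operatorname{poly}(n)$ and $\kappa\ge5R\sqrt d$. Then the marginals (2) are tame and satisfy Theorem 2.1(a).*

*If two such networks have the same parameters and the same number of edges, and differ in at most a fraction $\lambda$ of their signed edges, then $\|u-\tilde u\|^2\le\operatorname{poly}(n)\lambda$.*

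**Step 2: Minimal energy obeys Kirchhoff's laws.** Let $c:G\to[-1,1]$ assign to each edge a current from $e^-$ to $e^+$. We call $c$ a *Kirchhoff current* if the net current at every vertex is zero and there is a voltage $\Psi:\{0,1\}^d\to\mathbb R$ with
$$\Psi(e^+)-\Psi(e^-)=\begin{cases}c_e&\text{for plain edges},\\ \omega_e+\Gamma(c_e-\omega_e)&\text{for pumps}.\end{cases}\tag{3}$$
Define
$$W_e=\omega_e+\frac{c_e-\omega_e}{P_e}.$$
Then $W_e=c_e$ on plain edges, and the right side of (3) is the mean of $W_e$ over a period. On pumps,
$$\mathbb E[W_e^2\mid e]=c_e^2+(\Gamma-1)(c_e-\omega_e)^2.\tag{4}$$

**Proposition 3.2.** *Given $d,\Gamma$ and $\delta\in(0,1)$, one can choose $R,\kappa\le\operatorname{poly}(d,\Gamma,1/\delta)$, with $\kappa\ge5R\sqrt d$, such that for every network, every Kirchhoff current and every $t$,*
$$\mathbb E\,|u_{\min}(X,t)-W_e(X_1,t)\mathbf n_e|^2\le\delta^2 .$$

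**Step 3: Wiring in a computation.** A *rule* $\alpha\to\alpha'$ consists of two different assignments to the same subset of state bits. It links every state that agrees with $\alpha$ to the state in which these bits are overwritten by $\alpha'$.

To turn links into hypercube edges, give each rule its own *lock bit*, which is zero in all states. Replace each link by the path that sets the lock, flips the required bits in a fixed order, and clears the lock. The lock and the untouched bits identify the link, so different paths meet only at states. The $j$-th edges of the paths of one rule form a bundle. Put $o_e=1$ if the path traverses $e$ from $e^-$ to $e^+$, and $o_e=-1$ otherwise.

Take a deterministic one-tape machine for $f$ that uses $O(n)$ cells, holds its input $z\in\{0,1\}^n$ on a read-only track, and moves its head in every step. Its configuration $y$ consists of the work track, head position and control state, and has $O(n)$ bits. It begins in a fixed configuration $\mathsf{start}$. It erases its work before stopping, so that it ends in one of two fixed configurations, $\mathsf{halt}_{f(z)}$.

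A state consists of $z$, $y$, a sign $\sigma$, two phase bits, a *pipe counter* with $m+p$ bits, and a *pump counter* with $m$ bits. The lowest bit of the pump counter is coordinate $1$. The rules are as follows.

| Phase | Step | Last step, which also advances the phase cyclically |
|---|---|---|
| 1 | increment the pipe counter | reset it from all ones to zero |
| 2 | run the machine for one step | at $\mathsf{halt}_{\pm1}$, multiply $\sigma$ by $\pm1$ and reset $y$ to $\mathsf{start}$ |
| 3 | increment the pump counter | reset it from all ones to zero |
| 4 | as in phase 2 | as in phase 2 |

Every rule specifies $\sigma$ and the phase. It also requires the unused registers to be at rest, meaning zero for a counter and $\mathsf{start}$ for $y$. Incrementing needs one rule $01^j\to10^j$ for each $j$, and the machine needs $O(1)$ rules for each head position. There are thus $O(n+m+p)$ rules, and at most one applies to any state.

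Pumps occur only in phase 3, once per link. We give them the sign $\omega_e=\sigma o_e$. The edges of phase 1 form the *pipe*. Put $\theta_e=\sigma o_e\mathbf n_e$ on the pipe and $\theta_e=0$ elsewhere. The bits $z$ never change, so each edge has a well-defined input $z$.

For each $z$, phases 2 and 4 contribute at most $2^{m_0}$ edges, where $m_0=O(n)$ depends only on the machine and $n$. We choose
$$m=m_0+n,\qquad p=\lceil\log_2(900\varepsilon^{-2})\rceil,\qquad\Gamma=4^p,$$
and take $R,\kappa$ from Proposition 3.2 with $\delta=\varepsilon/2$. Then $d=O(n)$, and there are $O(n^2)$ bundles.

**Proposition 3.3.** *For this network, a random edge lies in the pipe with probability at least $1-\varepsilon^2$. For every $t$,*
$$\mathbb E\,|u_{\min}(X,t)-f(z)\theta_e|^2\le\varepsilon^2.\tag{5}$$

## 4. Conclusions and Limitations

*Conclusions.* Choosing the minimal-energy representative can change the complexity of population dynamics. On the marginals constructed here, flow matching gives a regular polynomial-time velocity, while $u_{\min}$ encodes an arbitrary linear-space computation at most samples. A general low-energy guarantee for efficient two-parameter flows must therefore restrict the marginals, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

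*Limitations.* The results are worst-case, and the marginals have exponentially large Poincaré constants. The energy gap concerns exact admissibility. Proposition 2.4 shows that it disappears if an inverse-polynomial $L^1$ residual in the continuity equation is allowed. We do not analyze network training or optimal-transport couplings at a fixed time step, and we do not claim that two-parameter flows are efficient for all marginals.

## A. Proofs

### A.1 Proof of Proposition 3.1

*The sampling-time velocity.* Draw $e$ uniformly, let $M$ be uniform on the segment $[Re^-,Re^+]$, and put $\omega=\omega_e$. Then $|M|\le D:=R\sqrt d\le\kappa/5$. The marginal $\rho(t)$ is the law of $M+\xi'$, with $\xi'\sim\gamma$, reweighted by $P_e$.

Use $\beta=\sin(\pi s/2)$ as sampling time. Before reweighting, the interpolant given $M$ is $\mathcal N(\beta M,I)$. Given also its value $x$, the variable $M_1+\xi'_1$ is normal with mean $\beta x_1+(1-\beta^2)M_1$ and variance $1-\beta^2$. The interpolant therefore has density $\rho_\beta(x)=\gamma(x)H(\beta x)$, where $H=H_0Q$ and
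$$H_0(y)=\mathbb E\,e^{y\cdot M-\beta^2|M|^2/2},\qquad a_\beta=ae^{-\kappa^2(1-\beta^2)/2},$$
$$Q(y)=1+a_\beta\operatorname{Re}\Big(e^{i\kappa y_1}\,\mathbb E_y\big[|\omega|e^{i\kappa((1-\beta^2)M_1-\omega t)}\big]\Big).$$
Here $\mathbb E_y$ denotes expectation after tilting by the integrand of $H_0$. By the score formula for $v$ (Schwerdtner et al., 2026, Proposition 2.4), we have $v=(\partial_s\beta)V$ with
$$V(x,t,\beta)=\beta^{-1}(x+\nabla\log\rho_\beta(x))=(\nabla\log H)(\beta x).$$

*Derivative bounds.* Differentiating a tilted expectation in $y$ gives a covariance with $M$. For the fixed orders needed below, it follows that
$$\|\nabla^k\log H_0\|\le CD^k\quad(k\ge1),\qquad\|\nabla^k\partial_t^jQ\|\le Ca_\beta\kappa^{k+j}\quad(k+j\ge1).$$
Moreover, $\|\nabla^2\log H_0\|\le D^2$ and $Q\ge1-a_\beta\ge\eta$. Hence
$$|V|+\|\nabla V\|+\|\nabla^2V\|\le\operatorname{poly}(n),\qquad|\partial_tV|+\|\nabla\partial_tV\|\le\operatorname{poly}(n)\,a_\beta.\tag{6}$$
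In the same way, the $\beta$-derivatives of $V$, $\nabla V$ and $\partial_tV$ are bounded by $\operatorname{poly}(n,|x|)$. At $\beta=1$ we have $F=\log H$, so the derivative bounds required for tameness hold.

We need a sharper bound on $\nabla V$. Taylor's formula and $Q\ge0$ give $|\nabla Q|^2\le2Q\sup\|\nabla^2Q\|$. Thus
$$\|\nabla V\|\le D^2+C\kappa^2\frac{a_\beta}{1-a_\beta}.$$
Since $a_\beta\le ae^{-\kappa^2(1-\beta)/2}$, we have $\int_0^1\kappa^2a_\beta(1-a_\beta)^{-1}d\beta\le2\log(1/\eta)$. Therefore
$$\exp\int_\beta^1\sup_x\|\nabla V\|\le K_\beta:=\eta^{-C}e^{D^2(1-\beta)},\qquad K_\beta^3a_\beta\le\operatorname{poly}(n)\,e^{-\kappa^2(1-\beta)/4}.\tag{7}$$

*Regularity of $u$.* Let $Y_\beta(x)$ solve $\partial_\beta Y=V(Y,t,\beta)$ with $Y_1=x$. Put $J_\beta=(\nabla Y_\beta)^{-1}$, so that $\partial_\beta J=-J\nabla V$ and $J_1=I$. Variation of constants (Schwerdtner et al., 2026, Proposition 2.2) gives
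$$u(x,t)=\int_0^1J_\beta(x)\,\partial_tV(Y_\beta(x),t,\beta)\,d\beta.\tag{8}$$
By Grönwall's inequality, $\|\nabla Y_\beta\|,\|J_\beta\|\le K_\beta$ and $\|\nabla J_\beta\|\le\operatorname{poly}(n)K_\beta^3$. By (6) and (7), the integrand of (8) and its $x$-derivative are bounded by $\operatorname{poly}(n)e^{-\kappa^2(1-\beta)/4}$. This proves the bounds on $u$.

*Evaluation.* On each bundle, the coordinates of $M$ are independent. Thus $H$ and its derivatives are sums of polynomially many products of one-dimensional factors. The only nonelementary factors have the form
$$\int_0^Rr^ke^{\zeta r-\beta^2r^2/2}\,dr,\qquad|\zeta|\le|y|+\kappa .$$
Their Taylor series give accuracy $\delta$ in time $\operatorname{poly}(n,|y|,\log(1/\delta))$. Since $H\ge\eta e^{-D|y|-D^2/2}$, the same time bound holds for the derivatives of $\log H$. This proves tameness and the claim about $v$.

To evaluate $u$, discard the part of (8) where $1-\beta>4\kappa^{-2}\log(\operatorname{poly}(n)/\delta)$. This changes the result by at most $\delta/2$. On the remaining interval, $K_\beta\le\operatorname{poly}(n,1/\delta)$. Apply Euler's method there to $Y$, $J$ and the integral. Its error is at most the step size times $\operatorname{poly}(n,|x|)\max K_\beta^3$, so polynomially many steps suffice.

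*Stability.* At $y=\beta x$, the tilted law is the conditional law of $(M,\omega)$ given $\beta M+\xi=x$. Let $T(x,\beta)$ be the total variation distance between these conditional laws for the two networks. The joint laws differ by at most $\lambda$, so the mean of $T$ under the law of $\beta M+\xi$ is at most $2\lambda$. Since $Q\le2$, we obtain $\int T\rho_\beta\le4\lambda$.

The entries of $V$, $\nabla V$ and $\partial_tV/a_\beta$ are polynomials of fixed degree in $1/Q$ and in tilted expectations of polynomially bounded functions. Between the two networks, they therefore differ by at most $\operatorname{poly}(n)T$. For $X\sim\rho(t)$ we have $Y_\beta(X)\sim\rho_\beta$, so Grönwall's inequality gives
$$\mathbb E|Y_\beta-\tilde Y_\beta|\le\operatorname{poly}(n)K_\beta\lambda,\qquad\mathbb E\|J_\beta-\tilde J_\beta\|\le\operatorname{poly}(n)K_\beta^3\lambda .$$
Now (6)–(8) yield $\mathbb E|u-\tilde u|\le\operatorname{poly}(n)\lambda$. Both fields are polynomially bounded, so $\mathbb E|u-\tilde u|^2\le\operatorname{poly}(n)\lambda$ as well. ∎

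### A.2 Proof of Proposition 3.2

We show that $W_e\mathbf n_e$ is close both to an admissible field and to a gradient. Note that $|W_e|\le3/\eta$.

*An admissible field.* For a pump, define
$$r_e(y)=\int_{-\infty}^yq'\,(P_e-1),\qquad\tilde W_e=W_e-\frac{\omega_er_e}{qP_e}.$$
For a plain edge, put $\tilde W_e=W_e$. Since $\partial_tP_e=-\omega_eP_e'$ and $P_eW_e=c_e+\omega_e(P_e-1)$,
$$\partial_t(qP_e)+(qP_e\tilde W_e)'=c_eq'=\frac{c_e}R\big(\gamma(y)-\gamma(y-R)\big).$$
Multiplying by the transverse Gaussian factors gives
$$\partial_t(g_eP_e)+\nabla\cdot(g_eP_e\tilde W_e\mathbf n_e)=\frac{c_e}R\big(\gamma(x-Re^-)-\gamma(x-Re^+)\big).$$
The right sides sum to zero, because the net current vanishes at each vertex. Hence $w(x)=\mathbb E[\tilde W_e\mathbf n_e\mid X=x]$ is admissible.

The Fourier transform of $q$ vanishes at $\kappa$, so $r_e(+\infty)=0$. The function $q$ increases up to $R/2$ and decreases afterwards. Integrating from the corresponding end shows that $|r_e|\le q$. An integration by parts gives
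$$|r_e|\le\frac{\|q'\|_\infty+\|q''\|_1}\kappa\le\frac2{R\kappa}.$$
Since $\int\sqrt q\le C\sqrt R$, the geometric mean of these two bounds yields
$$\mathbb E|\tilde W_e-W_e|^2\le\max_e\int\frac{r_e^2}{\eta q}\le\frac1\eta\max_e\int|r_e|\le\frac C{\eta\sqrt\kappa}.\tag{9}$$

*A gradient.* Subtracting a constant on each connected component, we may assume $|\Psi|\le3\cdot2^d/\eta$. Fix an integer $1\le\ell<R/2$, put $R'=R-2\ell$, and let $[y]$ be the point of $[\ell,R-\ell]$ closest to $y$. Set
$$\chi_1(y)=([y]-\ell)/R',\qquad\chi_0=1-\chi_1 .$$

Let $b=(b_2,\dots,b_d)\in\{0,1\}^{d-1}$. If the edge $e$ from $(0,b)$ to $(1,b)$ belongs to $G$, define
$$\psi_b(y)=R'\Psi(0,b)+\int_\ell^{[y]}W_e .$$
Otherwise define $\psi_b=R'\big(\Psi(0,b)\chi_0+\Psi(1,b)\chi_1\big)$. The length $R'$ is a whole number of periods. By (3), in both cases $\psi_b$ equals $R'\Psi(0,b)$ for $y\le\ell$ and $R'\Psi(1,b)$ for $y\ge R-\ell$. Now put
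$$\psi(x)=\sum_b\psi_b(x_1)\prod_{j\ge2}\chi_{b_j}(x_j).$$
This function is bounded and Lipschitz, with $|\nabla\psi|\le C\sqrt d\,2^d/\eta$. By truncation and mollification, $\nabla\psi$ lies in the closure of the gradients of test functions.

Let $e$ have direction $i$. Except with probability $2de^{-\ell^2/2}$, we have $|X_j-Re^-_j|<\ell$ for all $j\ne i$. On this event,
$$\nabla\psi(X)=W_e\mathbf n_e\,\mathbf 1\{\ell<X_i<R-\ell\}.$$
The density of $X_i$ is at most $2q$, so the indicator vanishes with probability at most $4(\ell+1)/R$. Thus
$$\mathbb E|\nabla\psi(X)-W_e\mathbf n_e|^2\le\frac C{\eta^2}\Big(\frac\ell R+d^24^de^{-\ell^2/2}\Big).\tag{10}$$

*Conclusion.* In this paragraph, norms refer to the joint law of $(e,X)$. The projection property of $u_{\min}$ and Jensen's inequality give
$$\|u_{\min}-\nabla\psi\|\le\|w-\nabla\psi\|\le\|\tilde W_e\mathbf n_e-\nabla\psi\|.$$
Hence
$$\|u_{\min}-W_e\mathbf n_e\|\le\|\tilde W_e-W_e\|+2\|\nabla\psi-W_e\mathbf n_e\|.$$
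Choose first $\ell\ge C\sqrt{d+\log(1/(\eta\delta))}$, then $R\ge C\ell(\eta\delta)^{-2}$, and finally $\kappa\ge\max\{5R\sqrt d,\,C\eta^{-2}\delta^{-4}\}$. By (9) and (10), the right side is at most $\delta$. ∎

### A.3 Proof of Proposition 3.3

*Loops.* Start in phase 1 with input $z$, sign $\sigma$ and all registers at rest. The links lead through the four phases. The sign is $\sigma f(z)$ in phase 3 and returns to $\sigma$ at the end of phase 4. Each pair $(z,\sigma)$ therefore determines its own loop, and these loops contain all pipe edges and all pumps. Every state has at most one outgoing link, so each connected component contains at most one cycle. The component of a loop is that loop with trees attached.

*Counting edges.* A phase with a $j$-bit counter has $2^j$ links per loop. These flip $2^{j+1}$ locks, $2^{j+1}-2$ counter bits, and one or two phase bits. The phase thus has between $3\cdot2^j$ and $4\cdot2^j$ edges per loop.

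Consequently, each loop has $N_1=2^m$ pumps and $N_0$ plain edges, with $N_0+N_1\le9\cdot2^{m+p}$. For each $z$, there are at least $6\cdot2^{m+p}$ pipe edges and at most $9\cdot2^m$ other edges. A random edge lies outside the pipe with probability at most $\frac32\cdot2^{-p}\le\varepsilon^2$.

*The current.* On the loop of $(z,\sigma)$, set $c_e=\bar c\,\sigma f(z)o_e$, where
$$1-\bar c=\frac{N_0+N_1}{N_0+\Gamma N_1}.\tag{11}$$
Off the loops, set $c_e=0$. The voltage differences (3), summed along a loop, give
$$\sigma f(z)\big[N_0\bar c+N_1(1+\Gamma(\bar c-1))\big]=0 .$$
So a voltage exists on each loop. It extends by constants to the attached trees and to the remaining components, which contain no pumps. Thus $c$ is a Kirchhoff current.

Since $\Gamma=4^p$, we have $0\le1-\bar c\le9\cdot2^{-p}$. On the pipe, $W_e\mathbf n_e=\bar cf(z)\theta_e$. Elsewhere, $\mathbb E[W_e^2\mid e]\le82$, by (4) for pumps and by $|c_e|\le1$ for plain edges. Hence
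$$\mathbb E|W_e\mathbf n_e-f(z)\theta_e|^2\le81\cdot4^{-p}+123\cdot2^{-p}\le\varepsilon^2/4 .$$
Proposition 3.2 now gives (5). ∎

### A.4 Proof of Theorem 2.1

Tameness and part (a) follow from Proposition 3.1. Put $Z=f(z)\theta_e$. By Proposition 3.3, $1-\varepsilon\le\|Z\|\le1$. Together with (5), this gives the bound on $\|u_{\min}\|_t$.

*Part (b).* Replacing $w$ by $-w$ if necessary, assume $\langle w,u_{\min}\rangle\ge3\varepsilon\|w\|$. Let $t$ be uniform and put $U=w(X,t)\cdot\theta_e$. By (5), $\mathbb E[f(z)U]\ge2\varepsilon\|w\|$.

Let $U_B$ be $U$ clipped to $[-B,B]$, where $B=\|w\|/\varepsilon$. Then $\mathbb E|U-U_B|\le\mathbb EU^2/B\le\varepsilon\|w\|$. For an independent threshold $\vartheta$, uniform on $[-B,B]$, we get
$$\mathbb E\big[f(z)\operatorname{sign}(U-\vartheta)\big]=\mathbb E[f(z)U_B]/B\ge\varepsilon^2 .$$
Edges outside the pipe contribute zero, so the same lower bound holds conditionally on $e$ lying in the pipe.

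The rules of phase 1 do not read $z$, and $P_e=1$ on the pipe. Under this conditioning, $X=M+\xi'$, and $z$ is uniform and independent of all the remaining randomness. Fix the remaining randomness so that the average over $z$ is still at least $\varepsilon^2$.

The vector $\theta_e$ is now a fixed signed coordinate vector. The only coordinates of $(X,t)$ that vary are the numbers $Rz_j+\xi'_j$. Each input bit of the circuit for $w$ is therefore a constant, a bit $z_j$, or its negation. Comparing one output with a constant takes $O(S)$ further gates. This is the required circuit.

*Part (c).* For a vertex $b$, put $\bar\phi(b)=\int\phi(x)\gamma(x-Rb)\,dx$. On a plain edge, integration by parts gives
$$\mathbb E[\nabla\phi(X)\cdot\mathbf n_e\mid e]=\big(\bar\phi(e^+)-\bar\phi(e^-)\big)/R .$$
By Jensen's inequality, $Rq(y)\ge\int_0^1\gamma(y-r)\,dr\ge\gamma(y)e^{y/2-1/6}$. Thus $\int\gamma^2/q\le2R$. By Cauchy–Schwarz and symmetry, $\bar\phi(e^\pm)^2\le2R\int\phi^2g_e$.

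Along each of the $2^{n+1}$ paths that make up the pipe, the sum over edges telescopes. Only the $2^{n+2}$ endpoints remain, and they belong to distinct plain edges. Hence
$$|\mathbb E[\nabla\phi(X)\cdot Z]|\le\frac1{R|G|}\sum_{\text{end edges }e}\Big(2R\int\phi^2g_e\Big)^{1/2}\le\Big(\frac{2^{n+3}}{R|G|}\Big)^{1/2}\|\phi\|_t .$$
Since $|G|\ge2^{2n+3}$, the claim follows from (5).

*Part (d).* Obtain $\tilde\rho$ by exchanging the effects of the two halting configurations on $\sigma$. This is the construction for $-f$. It has the same number of edges and the same pipe, and it differs only in phases 2 and 4. These phases contain at most a fraction $2^{-n}$ of the edges. Proposition 3.1 gives the bound on $\|u-\tilde u\|$.

The two marginals differ by at most $2^{-n}$ in total variation. The laws of $2^{n-1}$ samples therefore differ by at most $1/2$. For any output $\hat w$, with norms restricted to the pipe,
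$$\|\hat w-Z\|+\|\hat w+Z\|\ge2\|Z\| .$$
So at least one of the events $\{\|\hat w-Z\|\ge\|Z\|\}$ and $\{\|\hat w+Z\|\ge\|Z\|\}$ always occurs. The probability of the first under $\rho$ and that of the second under $\tilde\rho$ thus sum to at least $1/2$. By (5), each event forces an error of at least $1-2\varepsilon$ for the corresponding family. ∎

### A.5 Proof of Corollary 2.2

We use the worst-case to average-case reduction for polynomial space (Babai et al., 1993; Sudan et al., 2001; see also Trevisan and Vadhan, 2007):

> If $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$, then some polynomial-space function $f$ has the following property. For every polynomial $S$ and infinitely many $n$, no circuit with $S(n)$ gates agrees with $f$ on a fraction $\frac12+\frac1{S(n)}$ or more of $\{0,1\}^n$.

Padding the input with ignored bits preserves this property and makes $f$ computable in linear space. Theorem 2.1(b) then gives the correlation bound in (a). The distance bound follows from $\|w\|^2-6\varepsilon\|w\|\ge-9\varepsilon^2$.

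For (b), we may assume $\mathcal E(w)<\infty$. Let $w'$ have size $S(n)$, with $\|w-w'\|\le1/4$. By (1), for large $n$,
$$3\varepsilon\|w'\|\ge\langle w',u_{\min}\rangle\ge\|u_{\min}\|^2-\tfrac14\|u_{\min}\|\ge\tfrac12 .$$
Thus $\|w\|\ge\frac1{6\varepsilon}-\frac14$, while $\|u_{\min}\|\le1+2\varepsilon$. ∎

### A.6 Proof of Theorem 2.3

Let $f$ decide the truth of quantified Boolean formulas. This problem is $\mathsf{PSPACE}$-complete and solvable in linear space. Given $z$, keep only phases 3 and 4 of the construction, and fix $z$ and $\sigma=1$ in every rule. Link $\mathsf{halt}_{+1}$ to the beginning of phase 3, and give $\mathsf{halt}_{-1}$ no outgoing link. The network has at most $5\cdot2^m$ edges, of which $2^m$ are pumps. Take $\Gamma=\lceil100d^{2A}\rceil$ and $\delta=1/2$ in Proposition 3.2.

If $f(z)=1$, all pumps lie on one loop. The current (11) has $1-\bar c\le5/\Gamma$. By (4), $\mathbb EW_e^2\le2$, so $\|u_{\min}\|\le2$.

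If $f(z)=-1$, the component that contains the pumps has a state without an outgoing link, so it is a tree. Then $c=0$ is a Kirchhoff current. By (4),
$$\|u_{\min}\|\ge\sqrt{(\Gamma-1)/5}-\tfrac12>3d^A .$$

An approximation of the energy within a factor $d^A$ distinguishes the two cases. The instance is constructed in polynomial time, and Proposition 3.1 applies to it. ∎

### A.7 Proof of Proposition 2.4 and Corollary 2.5

Let $B\ge d$ be a polynomial bound for the derivatives of $F$. A density $e^F\gamma$ with $B$-Lipschitz $F$ has Poincaré constant at most $C_P=e^{B^2+4B}$ (Brigati and Pedrotti, 2025, Theorem 1.4). Since $h$ has mean zero, the equation $-L\varphi=h$ has a solution with $\|\varphi\|_t\le BC_P$. We have $u_{\min}=\nabla\varphi$ and $\varphi_\tau=\varphi-e^{\tau L}\varphi$.

*Parts (a) and (b).* By the spectral theorem, $e^{\tau L}$ and $1-e^{\tau L}$ do not increase the seminorm $\|\nabla\cdot\|_t$. Since $\lambda e^{-2\tau\lambda}\le1/\tau$ for $\lambda\ge0$, we also have
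$$\|Le^{\tau L}\varphi\|_t\le\tau^{-1/2}\|\nabla\varphi\|_t,\qquad\|\nabla e^{\tau L}\phi\|_t\le\tau^{-1/2}\|\phi\|_t .$$
The residual in (a) equals $-\rho Le^{\tau L}\varphi$, which proves (a). For (b), write
$$u_{\min}-\nabla\varphi_\tau=\nabla e^{\tau L}(\varphi-\phi)+\nabla e^{\tau L}\phi .$$

*Part (c): Reduction to function values.* Call a quantity *moderate* if it is at most $\operatorname{poly}(n,\tau,1/\delta)$. We have $|\varphi_\tau|\le B\tau$ and $|L\varphi_\tau|\le2B$, so $\|\nabla\varphi_\tau\|_t^2\le2B^2\tau$. Bochner's identity and an integration by parts give
$$\|\nabla^2\varphi_\tau\|_t^2\le\|L\varphi_\tau\|_t^2+B\|\nabla\varphi_\tau\|_t^2,\qquad\big\||\nabla\varphi_\tau|^2\big\|_t\le B\tau\big(\|L\varphi_\tau\|_t+2\|\nabla^2\varphi_\tau\|_t\big).$$
Both right sides are moderate.

Also $\rho\le e^{B(\sqrt d+|x|)}\gamma$. We may therefore return zero outside a ball of radius $r=\operatorname{poly}(n,\log(\tau/\delta))$, at a cost of $\delta/3$. Inside this ball, shifts of length $\zeta\le1/(2(r+B+1))$ change $\rho$ by a factor of at most two. The Hessian bound then shows that finite differences with a step $\zeta$ of moderate inverse have $L^2$ error at most $\delta/3$. It remains to compute values of $\varphi_\tau$ to an accuracy of moderate inverse.

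*Part (c): Computing the values.* We have $\varphi_\tau(x)=\mathbb E\int_0^\tau h(X_\sigma)\,d\sigma$, where
$$dX_\sigma=(-X_\sigma+\nabla F(X_\sigma,t))\,d\sigma+\sqrt2\,d\mathsf B_\sigma,\qquad X_0=x,$$
and $\mathsf B$ is a Brownian motion. Use the Euler scheme with step $\varsigma$. Evaluate the drift and $h$ to accuracy $\varsigma$, and round positions to $\varsigma^2\mathbb Z^d$.

Rounding amounts to a further drift error of at most $\operatorname{poly}(n)\varsigma$. The true drift is $(B+1)$-Lipschitz, and the mean-square displacement within one step is at most $\operatorname{poly}(n,r)\varsigma$. By Girsanov's theorem, the relative entropy of the diffusion with respect to the interpolated scheme is at most $\operatorname{poly}(n,r)\tau\varsigma$. Since $h$ is bounded and Lipschitz, Pinsker's inequality bounds the bias by a moderate multiple of $\sqrt\varsigma$. So a moderate number of steps suffices.

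The diffusion stays within distance $B$ of an Ornstein–Uhlenbeck process. By a union bound over the steps, we may stop the scheme outside a ball of radius $\operatorname{poly}(n,\log(\tau/\delta))$ and keep the required accuracy. The result is a finite Markov chain whose states have $\operatorname{poly}(n,\log(\tau/\delta))$ bits. Averaging a moderate number of runs gives the randomized algorithm.

Finally, take $\phi=\varphi$ in (b), with $\delta=2^{-n-1}$ and $\tau=\lceil(BC_P/\delta)^2\rceil$. The chain now has $2^{\operatorname{poly}(n)}$ states and steps. Its transition probabilities are products of Gaussian interval probabilities. Recursive squaring, as in Savitch (1970), computes the entries of the required matrix powers to exponential accuracy in polynomial space. This proves (c).

If $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, each output bit of this last algorithm has polynomial-size circuits. This is one direction of Corollary 2.5, and Corollary 2.2(a) gives the other. ∎
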